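# An area law for multicommodity flows in wireless networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the total rate of many source-destination pairs in a wireless network, for arbitrary codes with strictly causal relays. Consider $n$ antennas in a cube of side $R$ in dimension $d\in\{2,3\}$, with fixed narrowband free-space gains, wavelength $2\pi$ and absorption $\alpha\le 1/2$. Let $L$ be logarithmic in $n$, $R$, the power and the inverse minimum spacing, and let $L^2\le\ell\le R$. For single-antenna nodes in any position, the pairs at distance at least $\ell$ have total rate $O(R^{d-1}L+\alpha R^d+n^{2/3}R^{d/3}L^{5/3}/\ell)$. For one-hop codes, the last term can be replaced by $R^dL^3/\ell^3$. Thus the surface term, previously known as a limit for a single cut, is shared by all pairs together. For parallel antenna arrays with spacing $\ell\ge(R\log^2R)^{1/3}$, polynomial power and $\alpha\le1/\ell$, the sum capacity is $\Theta(R^{d-1}\log R+\alpha R^d)$, although the cut-set bound allows each of the $k$ pairs a rate of order $R^{d-1}\log R$. Hence the $O(\log k)$ max-flow min-cut theorem for undirected networks does not extend to reciprocal wireless networks with fixed gains. In the linear deterministic model the worst ratio is exactly $k$.

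**Keywords** Linking system · Wireless information flow · Multicommodity flow · Cut-set bound · Capacity scaling

**Mathematics Subject Classification** 90C27 · 94A15 · 94A40

## 1 Introduction

In this work, we study how much information many source-destination pairs can send simultaneously through a wireless network. For one pair, the answer is given by cuts. Avestimehr, Diggavi and Tse [2] showed that the minimum cut is the capacity of their linear deterministic (ADT) model and approximates the capacity of Gaussian networks. Goemans, Iwata and Zenklusen [9] derived the deterministic theorem for layered networks from Schrijver's polylinking systems [20], and extended much of the Ford–Fulkerson theory to this setting.

The next step in the classical theory is the theorem that cuts determine $k$-commodity flows in undirected networks up to a factor $O(\log k)$ [1, 15, 16]. Wireless channels are reciprocal, so one may hope for the same result. It holds for bidirected polymatroidal networks [6]. Kannan and Viswanath [13] transferred it, in some cases with a loss in power, to networks built from broadcast and multiple access channels, to fading networks, and to the degrees of freedom of generic fixed networks. For wired networks, Cao [5] recently proved a gap of $\Omega(\sqrt{\log k})$ between cuts and zero-error capacity.

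Cuts also underlie the converse results on large geometric networks, a subject that began with Gupta and Kumar [11]. Franceschetti, Migliore and Minero [8] showed that, up to logarithmic factors, wave propagation limits the rate across a cut by its length in wavelengths; see also [14]. This restricts only the traffic crossing that cut. If the network has side $R$ and the pairs are at distance $\ell$, there are $R/\ell$ parallel cuts serving different pairs, and the limit is multiplied by $R/\ell$. Hierarchical cooperation [18] relies on such spatial reuse. Interference alignment even gives a total rate linear in the number of pairs when the gains fade independently [4, 17].

Our main result is that in a homogeneous medium the surface term cannot be reused. With the notation of the abstract, single-antenna pairs at distance at least $\ell$ have total rate
$$O\big(R^{d-1}L+\alpha R^d+n^{2/3}R^{d/3}L^{5/3}/\ell\big),$$
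whatever the placement and however the nodes relay or cooperate. The first term is the surface area, and the second is the absorption in the volume. The third comes from the near field. For one-hop codes, which include all codes for the interference channel, the first two terms suffice once $\ell\ge(RL^2)^{1/3}$. The number of users then enters only through its logarithm. For lossless two-dimensional propagation and $n$ well-separated nodes with $R=n^\beta$, $1/2<\beta<1$, and polynomial power, no traffic pattern has linear total rate, not even nearest-neighbor traffic. To our knowledge, these are the first converse results for this propagation model that improve on the cut-set bound by a polynomial factor.

For networks of parallel antenna arrays, we show that the first two terms give the sum capacity up to a constant factor. Without absorption, time sharing is then optimal up to a constant, while the cut condition allows all $k$ pairs to operate at once. We also give a reciprocal ADT network in which the ratio is exactly $k$, the largest possible value.

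The proofs use an ordered partition into layers in place of a cut. The underlying peeling argument is due to Shomorony and Avestimehr [21] and to Kamath and Kim [12], and we restate it as a matrix completion problem. The new ingredient is that the free-space channel matrix is, to high precision, block triangular plus a matrix whose rank is of the order of the surface area. Counting source-free waves [3] and splitting a wave into propagating and evanescent parts [7, 10] are classical tools.

We use the usual narrowband model, in which antennas neither scatter nor absorb the field. The results require $L^2\le R$, so they do not concern the limit of infinite power in a fixed geometry. They also give nothing new for a planar placement under three-dimensional propagation, the model of [14]. Tightness is proved for arrays only.

The paper is organized as follows. In Sect. 2, we define the networks and recall the plane wave expansion. In Sect. 3, we prove the completion bound and apply it to the ADT model. In Sect. 4, we prove the area law. In Sect. 5, we show its tightness for arrays and compare it with the cut condition. We conclude in Sect. 6.

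## 2 Linear networks and free-space propagation

We write $[r]=\{1,\dots,r\}$, and $H[B,A]$ for the submatrix of $H$ with rows $B$ and columns $A$.

### 2.1 Linear networks

A *linear network* consists of a set $V$ of $n$ vertices (antennas), a partition of $V$ into *nodes*, and a $V\times V$ matrix $H$ that vanishes on pairs of vertices in the same node. It is *reciprocal* if $H$ is symmetric. At time $\tau\in[T]$, the vertices transmit a vector $X(\tau)$ and receive
$$Y(\tau)=HX(\tau)+Z(\tau).$$

In a *deterministic network*, the signals lie in a finite field $\mathbb F_q$, we have $Z=0$, and logarithms are to base $q$. This includes the ADT model, with cycles allowed. In a *Gaussian network*, the signals are complex, the entries of $Z$ are independent standard complex Gaussians, and logarithms are natural. Each vertex then obeys the power constraint $\frac1T\sum_\tau\mathbb E|X_v(\tau)|^2\le P$.

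There are $k$ *commodities*. Commodity $i$ has a source node $s_i$, a destination node $t_i\ne s_i$, and a uniform message of entropy at least $Tf_i$. The messages are independent. What a node transmits at time $\tau$ is an arbitrary function of its own messages, of what it received before time $\tau$, and of randomness common to all nodes. After time $T$, each destination decodes from the information available to it. The vector $f$ is *achievable* if it is a limit of rate vectors for which the probability of a decoding error can be made to tend to zero as $T\to\infty$. The *sum capacity* is the largest achievable value of $\sum_if_i$.

The *polylinking function* of the network is
$$\lambda(A,B)=\operatorname{rank}H[B,A]\qquad\text{or}\qquad\lambda(A,B)=\log\det\big(I+P\,H[B,A]H[B,A]^*\big),$$
respectively. The first is the linking function of a representable linking system [9, Example 2], and the second is its Gaussian counterpart [19]. A *cut* is a union $S$ of nodes. The *cut condition* requires
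$$\sum_{i:\ s_i\subseteq S,\ t_i\not\subseteq S}f_i\le\lambda(S,V\setminus S)\qquad\text{for every cut }S.\tag{1}$$
The cut-set bound for Gaussian networks allows correlated inputs, so it is satisfied by every vector that satisfies (1).

**Proposition 1** ([2]) *In a deterministic network, every achievable vector satisfies the cut condition. If $k=1$, the converse also holds.*

### 2.2 Free-space networks

Let $d\in\{2,3\}$. We measure lengths so that the wavelength is $2\pi$, and put $\nu=1+\mathrm i\alpha$, where $0\le\alpha\le1/2$ is the *absorption*. The outgoing Green's function of the Helmholtz equation is
$$G(p)=\frac{\mathrm i}{4}H_0^{(1)}(\nu|p|)\quad(d=2),\qquad G(p)=\frac{e^{\mathrm i\nu|p|}}{4\pi|p|}\quad(d=3),$$
where $H_0^{(1)}$ is the Hankel function. In both cases
$$|G(p)|=O\big(e^{-\alpha|p|}(1+1/|p|)\big).\tag{2}$$

A *free-space network* is a Gaussian network whose vertices have positions $p_v\in[0,R]^d$, with $H_{uv}=G(p_u-p_v)$ for vertices in different nodes. It is reciprocal. Let $\delta>0$ be the least distance between two vertices in different nodes. Throughout, $L$ is a number with
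$$L\ge\max\{2,\ \log(n+P+R+1/\delta)\}\qquad\text{and}\qquad L^2\le R.$$
Constants in $O(\cdot)$ are absolute unless stated otherwise. We write points as $p=(x,y)$, with $x\in\mathbb R$ and $y\in\mathbb R^{d-1}$, and put $c_d=\frac12(2\pi)^{1-d}$.

**Proposition 2** (Weyl's expansion, see [7, Sect. 2.2]) *For $\operatorname{Re}\nu>0$, $\operatorname{Im}\nu\ge0$ and $x\neq0$,*
$$G(x,y)=\mathrm ic_d\int_{\mathbb R^{d-1}}e^{\mathrm i\xi\cdot y+\mathrm i\gamma|x|}\,\frac{d\xi}{\gamma},\tag{3}$$
*where $\gamma=\gamma(\xi)$ is the square root of $\nu^2-|\xi|^2$ in the closed first quadrant.*

For $\mu\ge0$, let $\sigma=\sigma(\mu)$ be the square root of $\nu^2+\mu^2$ with positive real part. Define the *propagating part* and the *evanescent part* of $G$ by
$$F(p)=\mathrm ic_d\,\nu^{d-2}\int_{\omega\in S^{d-1},\ \omega_1>0}e^{\mathrm i\nu\omega\cdot p}\,d\omega,\qquad E(x,y)=c_d\int_0^\infty\!\!\int_{S^{d-2}}\sigma^{d-3}e^{-\mu x+\mathrm i\sigma\theta\cdot y}\,d\theta\,d\mu.$$
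Here $S^0=\{\pm1\}$ carries the counting measure. The function $E$ is defined for $x>0$, whereas $F$ is defined everywhere.

**Lemma 1** *For $x>0$ we have $G=F+E$. Moreover,*
$$\operatorname{Re}\sigma\ge1,\qquad0\le\operatorname{Im}\sigma\le\alpha,\qquad|\sigma-\nu|\le\min\{\mu,\mu^2\}.\tag{4}$$

*Proof* First let $\nu$ be real and positive, and split the integral (3) at $|\xi|=\nu$. In the inner part, substitute $(\gamma,\xi)=\nu\omega$, so that $d\xi/\gamma=\nu^{d-2}d\omega$. In the outer part, substitute $\gamma=\mathrm i\mu$ and $\xi=\sigma\theta$, so that $d\xi/\mu=\sigma^{d-3}d\mu\,d\theta$. This gives $G=F+E$.

In the sector $|\arg\nu|<\pi/4$, we have $\operatorname{Re}\sigma\operatorname{Im}\sigma=\operatorname{Re}\nu\operatorname{Im}\nu$ and $\operatorname{Re}\sigma^2\ge\operatorname{Re}\nu^2$. Hence $\operatorname{Re}\sigma\ge\operatorname{Re}\nu$ and $|\operatorname{Im}\sigma|\le|\operatorname{Im}\nu|$. It follows that $G$, $F$ and $E$ are analytic in $\nu$ on this sector, and the identity extends to $\nu=1+\mathrm i\alpha$. The last inequality in (4) follows from $|\sigma-\nu||\sigma+\nu|=\mu^2$ and $|\sigma+\nu|\ge\max\{1,|\sigma-\nu|\}$. □

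## 3 A bound based on layerings

### 3.1 Completions

A *layering* is an ordered partition $(V_1,\dots,V_r)$ of $V$ into unions of nodes, some of which may be empty. Signals may travel between any two layers. A pair of vertices $(u,v)$ is *forward* if the transmitting vertex $v$ lies in an earlier layer than $u$. A commodity is *forward* if its source lies in an earlier layer than its destination. A *completion* is a matrix $K$ with $K_{uv}=H_{uv}$ for all forward pairs.

The following theorem is a form of the bounds in [12, 21]. We include a proof.

**Theorem 1** *Let $K$ be a completion and let $f$ be achievable. The total rate of the forward commodities is at most $\operatorname{rank}K$ in a deterministic network, and at most $\log\det(I+nPKK^*)$ in a Gaussian network.*

*Proof* Fix a code with error probability $\varepsilon$. Let $W$ consist of the forward messages, of total rate $\phi$, and let $W'$ consist of the other messages and the common randomness. Put $U(\tau)=KX(\tau)+Z(\tau)$, so that
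$$Y(\tau)=(H-K)X(\tau)+U(\tau).\tag{5}$$
The matrix $H-K$ vanishes on forward pairs. Hence the rows of (5) in $V_j$ involve only the entries of $X(\tau)$ in $V_j,\dots,V_r$.

An observer who knows $W'$ and the sequence $U$ processes the layers in the order $V_r,\dots,V_1$. Suppose that it has found all signals transmitted in the layers after $V_j$, and has decoded the forward messages destined for these layers. These include all forward messages that originate in $V_j$, so it knows every message of the nodes in $V_j$.

It now computes $X(\tau)$ and $Y(\tau)$ on $V_j$ for $\tau=1,\dots,T$, using the encoders and (5) alternately. This is possible because $X(\tau)$ depends only on earlier receptions. It then runs the decoders in $V_j$. Whenever the code makes no error, the observer recovers $W$. By Fano's inequality,
$$(1-\varepsilon)T\phi-1\le I(W;U\mid W').$$

In the deterministic case, each $U(\tau)$ lies in the column space of $K$, so the right-hand side is at most $T\operatorname{rank}K$.

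In the Gaussian case, (5) shows by induction that $W,W',U(1),\dots,U(\tau-1)$ determine $X(\tau)$. They are independent of $Z(\tau)$. With $Q_\tau=\mathbb E\,X(\tau)X(\tau)^*$ and differential entropy $h$, we obtain
$$I(W;U\mid W')\le\sum_\tau\big(h(U(\tau))-h(Z(\tau))\big)\le\sum_\tau\log\det(I+KQ_\tau K^*).$$
The average of the $Q_\tau$ has trace at most $nP$, and so is at most $nP\cdot I$. Concavity of $\log\det$ completes the proof. □

For $r=2$, the deterministic bound is a cut inequality. In general, a formula of Woerdeman [22], which we do not need below, gives the least rank of a completion in terms of the polylinking function:
$$\sum_{j=1}^{r-1}\lambda(V_{\le j},V_{>j})-\sum_{j=1}^{r-2}\lambda(V_{\le j},V_{>j+1}).$$
The first sum is what one gets by adding cut inequalities. The gain lies in the second.

### 3.2 Reciprocal ADT networks

The next example is a reciprocal $k$-user version of the Z-channel in [21, Example 1]. The point is that the reverse links do not help.

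**Theorem 2** *For every $k$ and every finite field, there is a reciprocal ADT network with $2k$ single-vertex nodes in which the cut condition describes the cube $[0,1]^k$, while the achievable vectors form the simplex $\{f\ge0:\sum_if_i\le1\}$. In every deterministic network, if $f$ satisfies the cut condition, then $f/k$ is achievable.*

*Proof* Join $s_i$ and $t_j$ with gain $1$ in both directions if $i\le j$, and let all other gains be zero.

Let $J$ be the set of commodities whose source lies in a cut $S$ and whose destination does not. The submatrix with rows $\{t_j\}_{j\in J}$ and columns $\{s_j\}_{j\in J}$ is triangular with unit diagonal. Hence $\lambda(S,V\setminus S)\ge|J|$. The cuts $\{s_i\}$ give $f_i\le1$, so (1) describes the cube.

Now take the single-vertex layers $s_1,t_1,s_2,t_2,\dots,s_k,t_k$. All commodities are forward. The matrix with entry $1$ at every pair $(t_j,s_i)$ and $0$ elsewhere is a completion of rank one. Theorem 1 gives $\sum_if_i\le1$, and time sharing achieves the simplex.

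The last statement follows from Proposition 1, by serving one commodity at a time. □

This example suggests where to look in general. A nonsingular matrix $H$ has the same cut values as $H^{-1}$. Indeed, $\operatorname{rank}H[V\setminus S,S]$ is $|S|$ minus the dimension of the space of vectors $X$ such that both $X$ and $HX$ are supported on $S$. In the example, $H^{-1}$ is the matrix of the path $s_1t_1s_2\cdots t_k$, in which rate $1/2$ is achievable for all commodities. Thus cuts cannot distinguish a local operator from its inverse, although their capacities can differ by a factor $k/2$. The Green's function is also the inverse of a local operator.

## 4 The area law

By (2), there is a constant $C_0\ge1$ such that $|G(p)|\le e^{-2L}$ whenever $\alpha|p|\ge C_0L$. Put $D=\min\{R,\ C_0L/\alpha\}$, with $D=R$ if $\alpha=0$. Then
$$L\le D\le R,\qquad\alpha D\le C_0L.$$

### 4.1 Low-rank approximations

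Call a matrix *$\rho$-compressible* if its entries have absolute value at most $e^{O(L)}$ and it differs entrywise by at most $\frac12e^{-2L}$ from a matrix of rank $O(\rho)$.

We use the following observation twice. Let $M_{uv}=\int a_ub_v$, where the measure of the domain and the functions $|a_u|$ and $|b_v|$ are at most $e^{O(L)}$. Suppose that for every constant $C$ there is a space of functions of dimension $O_C(\rho)$ that contains a uniform $e^{-CL}$-approximation of each $a_u$. Replacing the $a_u$ by their approximations gives a matrix whose rank is at most that dimension. For large $C$, it differs entrywise from $M$ by at most $\frac14e^{-2L}$. Hence $M$ is $\rho$-compressible.

The approximations will be Taylor polynomials. If $|\zeta|\le a$ and $N\ge e^2a$, then
$$\Big|e^\zeta-\sum_{j<N}\frac{\zeta^j}{j!}\Big|\le\sum_{j\ge N}\Big(\frac{ea}{j}\Big)^j\le2e^{-N}.\tag{6}$$
Thus degree $O_C(a+L)$ gives error $e^{-CL}$. Recall also that the polynomials of degree at most $N\geq1$ span a space of dimension $O(N^m)$ on the sphere $S^m$, for $m\in\{0,1,2\}$.

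**Lemma 2** *If all points lie in a cube of side $2D$, then the matrix $\big(F(p_u-p_v)\big)$ is $D^{d-1}$-compressible.*

*Proof* Move the origin into the cube. Take $a_u(\omega)=e^{\mathrm i\nu\omega\cdot p_u}$ and $b_v(\omega)=\mathrm ic_d\nu^{d-2}e^{-\mathrm i\nu\omega\cdot p_v}$ on the hemisphere. Both are bounded by $e^{O(L)}$, since $\alpha D=O(L)$. By (6), each $a_u$ is approximated by a polynomial in $\omega$ of degree $O_C(D)$. □

**Lemma 3** *Let $w\ge e^{-L}$. Suppose that all points lie in a cube of side $2D$, that $x_u\ge c+w$ for every row $u$, and that $x_v\le c-w$ for every column $v$. Then the matrix $\big(E(p_u-p_v)\big)$ is $\big(D^{d-2}L^2+D^{d-1}L^2/w^2\big)$-compressible.*

*Proof* Move the origin to a point of the cube on the plane $x=c$. The integrand defining $E(p_u-p_v)$ is the product of
$$a_u(\mu,\theta)=e^{-\mu x_u}\,e^{\mathrm i\nu\theta\cdot y_u}\,e^{\mathrm i(\sigma-\nu)\theta\cdot y_u}\qquad\text{and}\qquad b_v(\mu,\theta)=c_d\,\sigma^{d-3}e^{\mu x_v-\mathrm i\sigma\theta\cdot y_v}.$$
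By (4), each of the three factors of $a_u$ is bounded by $e^{O(L)}$, and so is $b_v$. Moreover, $|a_ub_v|\le e^{O(L)-2\mu w}$. Let $\mu_0=C_1L/w$, with a large constant $C_1$. The range $\mu>\mu_0$ then contributes at most $\frac14e^{-2L}$, and we discard it.

Cover $[0,\mu_0]$ by the interval $[0,h]$ with $h=1/D$ and the intervals $[h/2,h]$ with $h=2/D,4/D,\dots$, stopping as soon as $h\ge\mu_0$. There are $O(L)$ intervals, because $\mu_0D\le e^{O(L)}$. Fix one of them, and put $\eta=\min\{h,h^2\}$. We approximate each factor of $a_u$ within $e^{-C'L}$, for a sufficiently large constant $C'$.

- If the interval is $[h/2,h]$ and $hx_u\ge2C'L$, the first factor is approximated by zero. Otherwise $\mu x_u=O(L)$, and it is approximated by a polynomial in $\mu$ of degree $O(L)$.
- The second factor is approximated by a polynomial in $\theta$ of degree $O(D)$.
- By (4), the exponent of the third factor is $O(D\eta)$. This factor is approximated by a polynomial in $(\sigma-\nu)\theta$ of degree $O(L+D\eta)$.

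The product has degree $O(D+D\eta)$ in $\theta$ and degree $O(L+D\eta)$ in $(\mu,\sigma)$. Since $\sigma^2=\nu^2+\mu^2$, the polynomials of degree at most $N$ in $(\mu,\sigma)$ span a space of dimension at most $2N+1$. So on this interval the approximations lie in a space of dimension
$$O\big((D+D\eta)^{d-2}(L+D\eta)\big)=O\big(D^{d-2}L+D^{d-1}h^2\big).$$
Here we used $d\le3$, $L\le D$, $\eta\le h^2$ and $\eta^2\le h^2$.

Finally, we sum over the intervals. Since $\sum h^2=O(\mu_0^2+D^{-2})$, the total dimension is $O(D^{d-2}L^2+D^{d-1}L^2/w^2)$. □

### 4.2 Layered networks

Let $c_1<\dots<c_{r-1}$ be points of $[0,R]$ at mutual distance at least $L^2/2$, and put $c_0=-\infty$ and $c_r=\infty$. Let $w\ge e^{-L}$. Given a layering $(V_1,\dots,V_r)$, call a vertex $v\in V_j$ *safe* if
$$c_{j-1}+w\le x_v\le c_j-w.$$
The nodes may have any number of vertices.

**Theorem 3** *In this setting, let $b$ be the number of unsafe vertices of a free-space network. For every achievable vector, the commodities whose source and destination lie in different layers have total rate*
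$$O\Big(R^{d-1}L+\alpha R^d+\frac{rR^{d-1}L^3}{w^2}+bL\Big).$$

*Proof* By reflection in the $x$-axis direction, it suffices to treat the forward commodities. We construct a matrix $K_0$ of small rank, with entries bounded by $e^{O(L)}$, such that
$$|(K_0)_{uv}-H_{uv}|\le e^{-2L}\qquad\text{for all forward pairs }(u,v).\tag{7}$$

Cover $[0,R]^d$ by a grid of $\lceil R/D\rceil^d$ closed cells of side $D$, and assign each safe vertex to a cell containing it. Each ordered pair of cells defines a block of the matrix. If the two cells are disjoint, then $D<R$ and their distance is at least $D=C_0L/\alpha$. We let $K_0$ vanish on such a block, and (7) holds there.

The other $O((R/D)^d)$ pairs of cells each lie in a cube of side $2D$. On the forward pairs of such a block we have $H=F+E$, by Lemma 1. We approximate $F$ on the *whole* block, using Lemma 2.

The forward pairs of the block are partitioned into submatrices, one for each $j\ge2$, with rows in $V_j$ and columns in $V_1\cup\dots\cup V_{j-1}$. Lemma 3 applies to each of them with $c=c_{j-1}$. We add the resulting approximations of $E$, extended by zero, to the approximation of $F$. This defines $K_0$ on the block, and (7) holds there.

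The $j$th submatrix is empty unless the plane $x=c_{j-1}$ meets the cube. For each $j$, this happens for $O((R/D)^{d-1})$ blocks.

On the rows and columns of unsafe vertices we let $K_0$ equal $H$. This adds at most $2b$ to the rank, and these entries are bounded by $e^{O(L)}$ by (2). Altogether, the rank $\rho$ of $K_0$ satisfies
$$\rho=O\Big(\frac{R^d}{D}+\frac{rR^{d-1}L^2}{D}+\frac{rR^{d-1}L^2}{w^2}+b\Big).$$
The second term is absorbed by the first, since $r=O(R/L^2)$. Furthermore, $R^d/D\le R^{d-1}+\alpha R^d/L$.

Let $K$ agree with $H$ on forward pairs and with $K_0$ elsewhere. Then $K$ is a completion with $\|K\|\le e^{O(L)}$. By (7),
$$nP\,\|K-K_0\|_F^2\le n^3Pe^{-4L}\le1.$$
The squares of the singular values of $K$ beyond the first $\rho$ sum to at most $\|K-K_0\|_F^2$. Hence
$$\log\det(I+nPKK^*)\le\rho\log(1+nP\|K\|^2)+1=O(\rho L)+1,$$
and Theorem 1 gives the result. □

The propagating part is paid for once, however many layers there are. Only the evanescent part is paid for at each plane.

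### 4.3 Arbitrary placements

We now let every node consist of one vertex. The *length* $\ell_i$ of commodity $i$ is the distance between its source and its destination.

**Theorem 4** *In a free-space network with single-vertex nodes, every achievable vector satisfies, for all $\ell$ with $L^2\le\ell\le R$,*
$$\sum_if_i\min\Big\{1,\frac{\ell_i}{\ell}\Big\}=O\Big(R^{d-1}L+\alpha R^d+\frac{n^{2/3}R^{d/3}L^{5/3}}{\ell}\Big).$$

*Proof* Choose one of the $d$ coordinate axes at random. Take the planes perpendicular to it, at spacing $\ell$ and with a uniformly random offset, that meet the cube. Assign each vertex to the slab containing it. Then $r=O(R/\ell)$, and the expected number of unsafe vertices is at most $2nw/\ell$.

If commodity $i$ has displacement $(\Delta_1,\dots,\Delta_d)$, its ends lie in different layers with probability
$$\frac1d\sum_{j=1}^d\min\{1,|\Delta_j|/\ell\}\ge\frac1d\min\{1,\ell_i/\ell\}.$$
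Take expectations in Theorem 3, with $w=(R^dL^2/n)^{1/3}\ge e^{-L}$. The last two terms of the bound are then both $O(n^{2/3}R^{d/3}L^{5/3}/\ell)$. □

**Corollary 1** *Let $d=2$, $\alpha=0$, $P\le n^{O(1)}$ and $R=n^\beta$, with fixed $1/2<\beta<1$. Suppose that $n$ single-vertex nodes are at mutual distance $\Omega(R/\sqrt n)$. Then, for every choice of commodities, the sum capacity is*
$$O\big((n^\beta+n^{(7-2\beta)/6})\log^{5/3}n\big)=o(n),$$
*where the constant depends on $\beta$ and on the constants in the hypotheses.*

*Proof* Apply Theorem 4 with $L=\Theta(\log n)$ and $\ell=\Theta(R/\sqrt n)$, chosen so that every commodity has length at least $\ell$. □

For $\beta\ge7/8$ the first term dominates. Up to logarithmic factors, the limit that [8] obtained for traffic across the network then holds for all traffic.

A code is *one-hop* if the nodes are divided into transmitters, which ignore what they receive, and receivers, which are silent, and every commodity goes from a transmitter to a receiver.

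**Theorem 5** *Consider a free-space network with single-vertex nodes in which every commodity has length at least $\ell\ge L^2$. Every vector achievable by one-hop codes satisfies*
$$\sum_if_i=O\Big(R^{d-1}L+\alpha R^d+\frac{R^dL^3}{\ell^3}\Big).$$
*In particular, the total rate is $O(R^{d-1}L+\alpha R^d)$ if also $\ell\ge(RL^2)^{1/3}$.*

*Proof* Choose random planes as in the proof of Theorem 4, now at spacing $\ell/2$, and put $w=\ell/16$. Each commodity has a displacement of at least $\ell/\sqrt3>\ell/2$ along some axis, and each vertex is unsafe with probability at most $1/4$. So with probability at least $1/(2d)$, the two ends of a given commodity are safe and lie in different layers.

Delete the unsafe nodes, and treat the messages of all commodities with an unsafe end as common randomness. The signals of the deleted transmitters are then known to all nodes, so the remaining receivers can simulate their effect. The deleted receivers were silent. Hence the remaining commodities keep their rates in the smaller network.

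Theorem 3 applies to this network with the same $L$, with $b=0$ and with $r=O(R/\ell)$. Taking expectations completes the proof. □

These bounds are stable under perturbations of low rank. If a matrix of rank $m$ with entries bounded by $e^{O(L)}$ is added to $H$, it can also be added to $K_0$. The bounds of Theorems 3–5 then grow by $O(mL)$. This covers $m$ point scatterers, as long as the scattered gains obey that bound.

## 5 Tightness and the gap to the cut condition

### 5.1 The array network

Fix $\beta>0$. In this section, constants may depend on $\beta$. Let $R$ be a sufficiently large integer, and let
$$P=R^\beta,\qquad(R\log^2R)^{1/3}\le\ell\le R/2,\qquad0\le\alpha\le1/\ell.$$
Put $m=d-1$ and $k=\lfloor R/\ell\rfloor-1$. The *array network* has nodes $N_0,\dots,N_k$, where $N_j$ has a vertex at each point of
$$\{j\ell,\ j\ell+1\}\times\big(\mathbb Z^m\cap[0,R]^m\big).$$
For $j\in[k]$, commodity $j$ goes from $N_{j-1}$ to $N_j$.

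**Theorem 6** *The sum capacity of the array network is $\Theta(R^{d-1}\log R+\alpha R^d)$. On the other hand, there is a constant $c>0$ such that the vector with all $k$ entries equal to $cR^{d-1}\log R$ satisfies the cut condition.*

For $\alpha=0$, the cut condition therefore overestimates the total rate by a factor $\Omega(k)$. Here $k$ can be of order $(R/\log R)^{2/3}$.

### 5.2 Beams

We show that the nodes can form beams that travel in one direction only. This makes the channel triangular, as in Theorem 2. We identify the nodes with each other by translation.

**Lemma 4** *There are a Hilbert space $\mathcal H$, an operator $Q$ on $\mathcal H$ with $\|Q\|\le1$, a subspace $\mathcal W$ of dimension $\Theta(R^m)$, and linear maps $\Phi:\mathcal W\to\mathbb C^{N_0}$ and $\Psi:\mathbb C^{N_0}\to\mathcal W$ of norm $O(1)$ with the following property. If $\Pi$ is the orthogonal projection onto $\mathcal W$, then*
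$$\Psi\,H[N_j,N_h]\,\Phi=\begin{cases}\Pi\,Q^{\,j-h-1}|_{\mathcal W}&(j>h),\\0&(j<h),\end{cases}$$
*up to an error of norm $O_M(R^{-M})$ for every fixed $M$.*

*Proof* Let $\Omega=(-\frac18,\frac18)^m$ and $\mathcal H=L^2(\Omega)$. Let $Q$ be multiplication by $e^{\mathrm i\gamma\ell}$. Choose a smooth real function $\varphi$, compactly supported in $\Omega$, with $\sum_{z\in\mathbb Z^m}\varphi(\xi+z/8)^2=8^m$. The functions
$$\varphi_a(\xi)=\varphi(\xi)e^{-\mathrm ia\cdot\xi},\qquad a\in16\pi\mathbb Z^m\cap[R/4,3R/4]^m,$$
are orthonormal. Let $\mathcal W$ be their span. For $g\in\mathcal H$, put
$$\check g(y)=(2\pi)^{-m/2}\int g(\xi)e^{\mathrm i\xi\cdot y}\,d\xi\qquad(y\in\mathbb Z^m).$$
The map $g\mapsto\check g$ is an isometry into the square-summable sequences.

We first consider infinite arrays. Let $g$ be smooth with compact support in $\Omega$, and suppose that the lattice $\{x_0\}\times\mathbb Z^m$ transmits $\check g$. The Fourier series of $\check g$ is $(2\pi)^{m/2}\sum_zg(\xi+2\pi z)$. By (3), the signal received on $\{x\}\times\mathbb Z^m$ is the transform of
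$$g(\xi)\sum_{z\in\mathbb Z^m}\frac{\mathrm i\,e^{\mathrm i\gamma(\xi+2\pi z)|x-x_0|}}{2\gamma(\xi+2\pi z)}.$$
For $\xi\in\Omega$ and $z\ne0$, we have $\operatorname{Im}\gamma(\xi+2\pi z)\ge|\xi+2\pi z|-1\ge5|z|$. Different nodes satisfy $|x-x_0|\ge\ell-1$, so the terms with $z\ne0$ contribute $O(e^{-5\ell})\|g\|$ in norm. This is negligible.

Given $\psi\in\mathcal W$, let the planes $x=h\ell$ and $x=h\ell+1$ transmit $\check g_0$ and $\check g_1$, where
$$g_1=\frac{\gamma}{\sin\gamma}\,e^{-\mathrm i\gamma\ell}\,\psi,\qquad g_0=-e^{\mathrm i\gamma}g_1.$$
On $\Omega$, we have $|\gamma-1|\le1/20$ and $\operatorname{Im}\gamma=\alpha/\operatorname{Re}\gamma\le2/\ell$. Hence $\|g_0\|$ and $\|g_1\|$ are $O(\|\psi\|)$.

For $x<h\ell$, the terms with $z=0$ cancel, because $g_0+e^{\mathrm i\gamma}g_1=0$. For $x>h\ell+1$, they add up to
$$\frac{\mathrm i}{2\gamma}\,e^{\mathrm i\gamma(x-h\ell)}\big(g_0+e^{-\mathrm i\gamma}g_1\big)=e^{\mathrm i\gamma(x-h\ell-\ell)}\psi.$$
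At $x=j\ell$ this is $Q^{j-h-1}\psi$. The receiver takes the inner products of the signal on the plane $x=j\ell$ with the sequences $\check\varphi_a$, which implements $\Pi$. This proves the formula for infinite arrays.

Define $\Phi$ and $\Psi$ by restricting the transmitted sequences and the sequences $\check\varphi_a$ to $[0,R]^m$. Their norms are $O(1)$. It remains to bound the effect of this restriction.

For $\psi=\varphi_a$, the values $\check g_0(y)$ and $\check g_1(y)$ are oscillatory integrals with phase
$$\vartheta(\xi)=\xi\cdot(y-a)-\ell\operatorname{Re}\gamma(\xi).$$
Their amplitudes are smooth and compactly supported, with derivatives of each order bounded independently of $R$, since $\alpha\ell\le1$. Each first partial derivative of $\gamma$ has absolute value at most $1/7$ on $\Omega$.

If $y\notin[0,R]^m$, then $\|y-a\|_\infty\ge R/4\ge\ell/2$. So one partial derivative of $\vartheta$ has absolute value at least $\|y-a\|_\infty/2$ throughout $\Omega$. The higher derivatives of $\vartheta$ are $O(\ell)$. Repeated integration by parts bounds $\check g_0(y)$ and $\check g_1(y)$ by $O_M(\|y-a\|_\infty^{-M})$ for every $M$. The same bound holds for $\check\varphi_a(y)$.

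Thus the absolute sums of these sequences are $O_M(R^{-M})$ outside $[0,R]^m$, and $O(R^{m/2})$ in total. Since $|G|=O(1)$ between the planes of different nodes, the restriction changes each matrix entry in the basis $(\varphi_a)$ by $O_M(R^{-M})$. The dimension of $\mathcal W$ is polynomial in $R$, so the same estimate holds in operator norm. □

### 5.3 Proof of Theorem 6

*The upper bound.* We may take $L=\Theta(\log R)$. Let each node be a layer, place the planes midway between consecutive nodes, and put $w=(\ell-1)/2$. All vertices are safe, and
$$rR^{d-1}L^3/w^2=O(R^dL^3/\ell^3)=O(R^{d-1}\log R).$$
Theorem 3 gives the upper bound on the sum capacity.

*The cut condition.* Let $S$ be a cut, and let $J=\{j:N_{j-1}\subseteq S,\ N_j\not\subseteq S\}$. This set contains no two consecutive integers. Let $H_J$ be the submatrix of $H[V\setminus S,S]$ with rows $\bigcup_{j\in J}N_j$ and columns $\bigcup_{j\in J}N_{j-1}$.

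Apply $\Phi$ at each transmitting node and $\Psi$ at each receiving node. By Lemma 4, up to a negligible error, we obtain an operator $B_J$ on $\mathcal W^J$ whose block $(j,h)$ is $\Pi Q^{j-h}|_{\mathcal W}$ for $j\ge h$ and zero for $j<h$.

This operator is the compression to $\mathcal W^J$ of the operator $(I-A)^{-1}$ on $\mathcal H^k$, where
$$A(\psi_1,\dots,\psi_k)=(0,Q\psi_1,\dots,Q\psi_{k-1}).$$
For $\psi=(I-A)\chi$, we have
$$\operatorname{Re}\langle(I-A)^{-1}\psi,\psi\rangle-\tfrac12\|\psi\|^2=\tfrac12\big(\|\chi\|^2-\|A\chi\|^2\big)\ge0.$$
This inequality passes to compressions, so all singular values of $B_J$ are at least $1/2$. Since $\Phi$ and $\Psi$ have norm $O(1)$, the matrix $H_J$ has at least $|J|\dim\mathcal W$ singular values of size $\Omega(1)$. Consequently,
$$\lambda(S,V\setminus S)=\Omega(|J|\,R^{d-1}\log R),$$
which proves the statement on the cut condition.

*The lower bound.* The case $J=\{j\}$ shows that $H[N_j,N_{j-1}]$ has $\Omega(R^{d-1})$ singular values of size $\Omega(1)$. If $\alpha=0$, we activate only the first commodity. If $\alpha>0$, we activate the commodities $1,1+t,1+2t,\dots$ in $[k]$, where $t$ is the least integer with
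$$\alpha\big((t-1)\ell-1\big)\ge C_2\log R$$
for a large constant $C_2$. Since $\alpha\ell\le1$, we have $t=O(\log R/(\alpha\ell))$. So $\Omega(1+\alpha R/\log R)$ commodities are active.

Let the active sources use independent Gaussian codebooks of power $P$ at each vertex. An active destination is at distance at least $(t-1)\ell-1$ from every active source other than its own. By (2), the total interference power at its vertices is $O(n^2PR^{-2C_2})$, which is at most $1$. Treating interference as noise, commodity $j$ achieves the rate
$$\log\det\big(I+\tfrac P2H[N_j,N_{j-1}]H[N_j,N_{j-1}]^*\big)=\Omega(R^{d-1}\log R).$$
The total rate is $\Omega(R^{d-1}\log R+\alpha R^d)$. □

## 6 Conclusion

The cut values of a polylinking network determine its capacity for one commodity. For $k$ commodities they can be wrong by a factor $k$, even when the network is reciprocal, and a factor of this order already occurs for antenna arrays in free space. Replacing cuts by layerings and completions gives an area law. Apart from a near-field term, the total rate in a homogeneous medium is bounded by the surface area of the network times a logarithm, plus the absorption in its volume. For the array networks this determines the sum capacity up to a constant factor.

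We have not shown that Theorems 4 and 5 are tight for single-antenna nodes. In particular, we do not know when the near-field term of Theorem 4 is needed. For evenly spaced nodes and nearest-neighbor traffic in three dimensions, that term makes the bound trivial. It also remains open whether layerings approximate the multicommodity capacity of all reciprocal deterministic networks within a polylogarithmic factor.
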